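# Sparse Affine Sampling Below the Linear Limit: 3K Intensities Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear sampling needs $4K$ real numbers to determine every $K$-sparse complex signal, and intensity sampling without a reference needs almost as many. We show that affine intensity sampling can beat both. With a single-pixel detector and a plane reference wave, $3K$ intensities determine every $K$-sparse signal in $\mathbb C^N$, including its global phase, and $3K+2K_v$ intensities also correct $K_v$ arbitrary outliers. The design is explicit and the decoder runs in polynomial time. For $N\ge 2K$, no continuous measurement map uses fewer measurements. Under bounded noise, the error scales as the square root of the noise level, and no smooth map below the linear limit has a better exponent. The optimal design has a very large dynamic range. When $K$ is proportional to $N$, random binary masks behind a filter of bounded dynamic range come arbitrarily close to three measurements per nonzero entry. For bounded signals with $2\le N/K<4$, ordinary rank-one affine measurements can also beat the linear limit.

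# I. INTRODUCTION

## A. Overview

How many real measurements determine every $K$-sparse signal $\mathbf s\in\mathbb C^N$? For linear measurements and $N\ge2K$, the answer is $4K$, because differences of such signals fill subspaces of real dimension $4K$ [2]. Conventional phase retrieval has nearly the same cost. Generically, $4K-2$ intensities suffice up to a global phase [3], while $4K-\mathcal O(\log K)$ are necessary even if the support is known [4].

Yang, Hong and Wu [1] remove the phase ambiguity by using affine measurements

$$y_m=|\underline{\boldsymbol\phi}_m\mathbf s+b_m|^2+v_m,\qquad m=1,\dots,M, \tag{1}$$

with known biases $b_m$. Their method finds the support and then obtains each nonzero entry by intersecting three circles. The second stage reads only $3K$ numbers. The rest of the $\mathcal O(K^2\log N)$ measurements serve to locate and isolate the entries. This raises the question of whether three intensities per entry could also reveal the support. A positive answer would make phaseless sampling more economical than any linear sampling.

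We give a positive answer for the single-pixel camera [6], one of the devices that motivate [1]. The field interferes with a plane reference wave and passes through a mask, and a photodiode integrates the intensity:

$$y_m=\sum_{n=1}^N w_{m,n}|s_n+b_m|^2+v_m,\qquad w_{m,n}\ge0. \tag{2}$$

We call (2) the *bucket* model and (1) the *point* model. Phase-shifting holography [7], including its single-pixel form [8], combines intensities so as to cancel the terms that are quadratic in $\mathbf s$. We use those terms to find the support.

## B. Paper Contribution

1) We determine the least number of continuous real measurements that recover every $K$-sparse complex signal in the presence of $K_v$ outliers. For $N\ge2K$ it is exactly
$$M=3K+2K_v,$$
and the bucket model attains it. Linear sampling needs $4K+2K_v$ measurements, as does model (1) with random bias phases.

2) We give an explicit optimal design and a deterministic decoder that uses $\mathcal O(M^5+NK^3)$ arithmetic operations. It handles outliers and bounded noise together, with no assumption on the magnitudes of the signal entries.

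3) We characterize the masks that work with three-step phase shifting and a suitable fixed filter. It is necessary and sufficient that every $K$ columns be linearly independent. Linear recovery requires this of every $2K$ columns.

4) We obtain a nearly optimal count with binary masks and dimension-free stability when $K$ is proportional to $N$. We also beat the linear limit in the point model for bounded signals when $N/K<4$.

The results concern measurement counts, and they have three limitations. The weights of the exactly optimal design have polynomial bit length but a dynamic range exponential in $N$. For the binary masks we prove stability without an efficient decoder. The exact count for the point model remains open.

## C. Connection to Previous Works

Gao, Sun, Wang and Xu [5] showed that $4K+1$ generic measurements of the form (1) determine all $K$-sparse complex signals. They also showed that $3N$ is the minimum without sparsity. Huang and Xu [9] studied norms of affine transformations, a class containing (2), for signals without sparsity. Recent identifiability results for analytic nonlinear measurements [11] likewise use twice the model dimension plus one for uniform recovery. PhaseCode [10] is efficient with slightly more than $4K$ intensities, and recovers most entries of a signal with random support. To our knowledge, no earlier sampling scheme recovers *all* $K$-sparse complex signals from $(4-c)K$ intensities for a constant $c>0$.

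We borrow several ideas. The three-reference step comes from [1], [5], [7]. Recovery from power moments is Prony's method; see [2], [12]. Applied separately to the energies $|s_n|^2$ and to the field, it costs $2K+2K=4K$ real measurements, so the saving must come from using the two together. Outliers are removed with a Reed–Solomon code [15].

The count $3K$ has a topological antecedent. Davis, Le and Schreve [14] found the formula $(m+1)(d+1)$ for the action dimension of certain graph products of $m$-manifold groups over a $d$-dimensional complex. Taking $m=2$ and $d+1=K$ suggested our answer. Our lower bound is an elementary instance of the embedding obstructions used in [13], [14], and we do not claim its method as new. The upper bound in [14] is obtained by gluing manifolds. Our contribution is to attain the count with explicit quadratic measurements that can be inverted efficiently.

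## D. Paper Organization and Notation List

Section II states the problem. Sections III and IV treat noise-free and noisy recovery. Section V gives two further constructions, and Section VI concludes. Proofs are in the appendices.

Write $[N]=\{1,\dots,N\}$, and let $\Sigma_K$ be the set of vectors in $\mathbb C^N$ with at most $K$ nonzero entries. The support of $\mathbf s$ is $\mathcal T$. For a polynomial $f$, $\|f\|_1$ is the sum of the moduli of its coefficients. For a finite set $\mathcal D$ of integers, put $Q_{\mathcal D}(t)=\prod_{n\in\mathcal D}(t-n)$. Then $|Q_{\mathcal D}(n)|\ge1$ for every integer $n\notin\mathcal D$.

# II. PROBLEM STATEMENT AND BASIC ASSUMPTIONS

We observe $\mathbf y=F(\mathbf s)+\mathbf v\in\mathbb R^M$. The map $F$ is fixed in advance and must work for every $\mathbf s\in\Sigma_K$.

*Assumption 1:* $K\ge1$ and $N\ge2K$.

*Assumption 2:* $\mathbf v=\mathbf o+\mathbf z$, where $\mathbf o$ has at most $K_v$ nonzero entries and $\|\mathbf z\|_\infty\le\epsilon$. The bounds $K$, $K_v$ and $\epsilon$ are known.

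We say that $F$ *corrects $K_v$ outliers* if $\mathbf y$ always determines $\mathbf s$ when $\epsilon=0$.

In the bucket model, subtracting the known reference power gives

$$\tilde y_m\triangleq y_m-|b_m|^2\sum_nw_{m,n}=\sum_nw_{m,n}|s_n|^2+2\,\mathrm{Re}\Big(b_m^*\sum_nw_{m,n}s_n\Big)+v_m. \tag{3}$$

Without noise, using one mask with three non-collinear biases is equivalent to observing the two sums on the right.

A *three-step design* does this for each of $J$ masks with weights $a_{j,n}\gamma^n$. Here $\mathbf A=[a_{j,n}]$ is a nonnegative $J\times N$ matrix, and $\gamma^n$ is a fixed graded filter. The $3J$ measurements are equivalent to $\mathbf{Ax}$ and $\mathbf{Ap}$, where

$$x_n=\gamma^ns_n,\qquad p_n=\gamma^n|s_n|^2. \tag{4}$$

These vectors have the same support and satisfy

$$|x_n|^2=\gamma^np_n. \tag{5}$$

For $K=1$, one open mask gives $x_n$ and $p_n$, and (5) reveals $n$. For larger $K$, all entries are superposed and may cancel.

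# III. NOISE-FREE SPARSE AFFINE SAMPLING

## A. Identifiability

*Theorem 3.1:* If every $K$ columns of $\mathbf A$ are linearly independent, the three-step design is injective on $\Sigma_K$ for all sufficiently large $\gamma$. Otherwise it is not injective for any $\gamma>0$.

*Proof:* See Appendix A. ∎

The condition is the one that linear sampling needs when the support is *known*. It holds for the union-free matrices of [1], taken with positive weights, as soon as the column weight $d$ and overlap $r$ satisfy $d>(K-1)r$. It also holds for a Vandermonde matrix with $K$ rows, which gives $M=3K$. No continuous sensor improves on this.

*Theorem 3.2:* If a continuous map $F:\Sigma_K\to\mathbb R^M$ corrects $K_v$ outliers, then $M\ge3K+2K_v$.

*Proof:* See Appendix B. ∎

## B. Support Identification

Let $M=3K+2K_v$, with $K_v=0$ in the noise-free case, and set

$$\kappa=(N+M)^M,\qquad\theta=\kappa^{-5M},\qquad\gamma=\theta^{-6}. \tag{6}$$

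Take $a_{j,n}=n^j$ for $0\le j<K$. The data are then the first $K$ moments of $\mathbf x$ and of $\mathbf p$. We allow errors in the moments so that the results also apply in Section IV.

Let $P\in\{N,M\}$ and $L\le M$. We call $\mu_0,\dots,\mu_{L-1}$ *moments of $\mathbf u\in\mathbb C^P$ with error $\nu$* if $|\mu_j-\sum_nn^ju_n|\le\nu$ for each $j$. Define

$$U=\max_j|\mu_j|,\qquad\Lambda\Big(\sum_{j<L}f_jt^j\Big)=\sum_{j<L}f_j\mu_j.$$

**Prony test.** For $r=1,\dots,\lfloor L/2\rfloor$, find the monic polynomial $q$ of degree $r$ with $\Lambda(t^jq)=0$ for $0\le j<r$. Skip this $r$ unless there is exactly one solution. Put $\mathcal D=\{n\in[P]:|q(n)|<1/2\}$. Stop and return $\mathcal D$ if $|\mathcal D|=r$ and

$$\min_{n\in\mathcal D}|\Lambda(Q_{\mathcal D\setminus\{n\}})|>\kappa^2\max\Big\{\theta U,\ \max_{0\le j<L-r}|\Lambda(t^jQ_{\mathcal D})|\Big\}. \tag{7}$$

If no $r$ qualifies, the test *fails* and returns $[P]$.

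Since $L$ moments do not determine an $L$-sparse vector, the test can fail or return a wrong set. The next lemma shows that either event requires many large entries.

*Lemma 3.3:* Suppose that $\mathbf u$ is $L$-sparse and $\nu<\theta U$. Define its *dominant set* as $\mathcal G=\{n:|u_n|>\theta U\}$.

1) If the test succeeds with output $\mathcal D$, then $\mathcal D\subseteq\mathcal G$ or $|\mathcal G|>L-|\mathcal D|$.
2) If $|\mathcal G|\le L/2$, the test succeeds and $\mathcal D\subseteq\mathcal G$.

*Proof:* See Appendix C. ∎

Suppose that a subset $\hat{\mathcal T}\subseteq\mathcal T$ has been found, and let $L=K-|\hat{\mathcal T}|\ge1$. Write $\Lambda_x$ and $\Lambda_p$ for the functionals given by the $K$ moments of $\mathbf x$ and $\mathbf p$. Their values on $t^jQ_{\hat{\mathcal T}}$, $0\le j<L$, are moments of the $L$-sparse vectors

$$x'_n=Q_{\hat{\mathcal T}}(n)x_n,\qquad p'_n=Q_{\hat{\mathcal T}}(n)p_n.$$

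We call this operation *deflation*. Let $U_x,U_p$ be the largest moduli in the two deflated sequences, and let $\mathcal D_x,\mathcal D_p$ be the outputs of the Prony test on them. Let $n^*\in[N]$ be an index for which $\gamma^{n}$ is closest in ratio to $U_x^2/U_p$.

**Selection rule.** If $|\mathcal D_x|=|\mathcal D_p|$ and $n^*\in\mathcal D_x\cup\mathcal D_p$, select $n^*$. Otherwise select any element of the smaller set, taking either set in case of a tie.

The rule works because (5) allows the two dominant sets to share at most one index, so they cannot both be much larger than $L/2$.

*Theorem 3.4:* If the deflated moments have error $\nu<\theta\min(U_x,U_p)$, the selected index belongs to $\mathcal T\setminus\hat{\mathcal T}$.

*Proof:* See Appendix D. ∎

## C. Signal Recovery

Once $\hat{\mathcal T}$ is available, each entry is computed in closed form:

$$\hat s_n=\frac{\Lambda_x(Q_{\hat{\mathcal T}\setminus\{n\}})}{\gamma^n\,Q_{\hat{\mathcal T}\setminus\{n\}}(n)}\quad(n\in\hat{\mathcal T}),\qquad\hat s_n=0\quad(n\notin\hat{\mathcal T}). \tag{8}$$

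**Algorithm 1** Recovery From Field and Energy Moments

**Input:** $K$ moments of $\mathbf x$, $K$ moments of $\mathbf p$, and $\epsilon$.

1. Set $\hat{\mathcal T}=\emptyset$.
2. While $|\hat{\mathcal T}|<K$, deflate both sequences by $\hat{\mathcal T}$. If $\min(U_x,U_p)\le\epsilon\theta^{-4}$, leave the loop. Otherwise add the selected index to $\hat{\mathcal T}$.
3. Output $\hat{\mathbf s}$ from (8).

With exact moments and $\epsilon=0$, every selected index is correct by Theorem 3.4. A nonzero $L$-sparse vector cannot have its first $L$ moments equal to zero, so the loop ends exactly when $\hat{\mathcal T}=\mathcal T$. Formula (8) then gives $\hat{\mathbf s}=\mathbf s$.

# IV. SIGNAL RECONSTRUCTION FROM NOISY MEASUREMENTS

## A. Outliers and Bounded Noise

To correct outliers at the optimal cost, we vary the mask and the bias together. For $m\in[M]$, take

$$w_{m,n}=\gamma^n\sum_{j=0}^{K-1}(mn)^j,\qquad b_m=\tfrac12\big(m^K+i\,m^{2K}\big). \tag{9}$$

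By (3), $\tilde y_m=Y(m)+v_m$, where

$$Y(t)=\sum_{j=0}^{K-1}t^j\sum_{n=1}^Nn^j\big(p_n+t^K\,\mathrm{Re}\,x_n+t^{2K}\,\mathrm{Im}\,x_n\big). \tag{10}$$

The $3K$ coefficients of $Y$ are the moments required by Algorithm 1.

Put $\omega_m=(-1)^m\binom{M-1}{m-1}$. The finite difference $\sum_m\omega_mf(m)$ vanishes whenever $\deg f\le M-2$. Therefore

$$\sigma_j=\sum_{m=1}^M\omega_mm^j\tilde y_m,\qquad0\le j<2K_v, \tag{11}$$

are approximate moments of the sparse vector $(\omega_mo_m)_m$.

The decoder starts with $\hat{\mathcal V}=\emptyset$. While $|\hat{\mathcal V}|<K_v$, it deflates (11) by $\hat{\mathcal V}$. If all deflated moments have modulus at most $\epsilon\theta^{-2}$, it leaves this loop. Otherwise it adds one index returned by the Prony test to $\hat{\mathcal V}$. It then interpolates $Y$ from any $3K$ measurements outside $\hat{\mathcal V}$ and runs Algorithm 1.

*Theorem 4.1:* Under Assumptions 1 and 2, use the design (9) with $M=3K+2K_v$. For every $\mathbf s\in\Sigma_K$, the decoder returns a vector supported in $\mathcal T$ with

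$$\|\hat{\mathbf s}-\mathbf s\|_\infty\le\epsilon+\sqrt{\gamma^N\epsilon}. \tag{12}$$

In particular, recovery is exact when $\epsilon=0$. The decoder uses $\mathcal O(M^5+NK^3)$ arithmetic operations and comparisons. On rational data, its bit complexity is polynomial in $N$, $M$ and the input length.

*Proof:* See Appendix E. ∎

Theorems 3.2 and 4.1 together give the exact count. The same arguments apply when each entry lies in $\mathbb R^B$, as for several fields with a common support. Complex signals are the case $B=2$.

*Corollary 4.2:* For signals with at most $K$ nonzero entries in $\mathbb R^B$ and $N\ge2K$, the least number of continuous measurements correcting $K_v$ outliers is $(B+1)K+2K_v$. Model (2), with $b_m\in\mathbb R^B$, attains it with polynomial-time decoding.

*Proof:* See Appendix E. ∎

Linear sampling needs $2BK+2K_v$ measurements here. Without outliers, the saving approaches one half as $B$ grows.

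## B. Limits on Performance Below the Linear Count

*Theorem 4.3:* Let $M<4K+2K_v$.

1) No real-linear map corrects $K_v$ outliers on $\Sigma_K$.
2) If $F:\mathbb C^N\to\mathbb R^M$ is twice continuously differentiable, there is $c>0$ such that every decoder has worst-case error at least $c\sqrt\epsilon$ for all small $\epsilon$.
3) In model (1), fix the sensing vectors and nonzero bias moduli, and draw the bias phases independently and uniformly. Almost surely, the resulting map does not correct $K_v$ outliers.

*Proof:* See Appendix F. ∎

Thus the square root in (12) is unavoidable, and the random construction of [1] cannot go below the linear count.

# V. FURTHER CONSTRUCTIONS OF MASKS AND BIASES

## A. Binary Masks With Bounded Dynamic Range

When $K$ is proportional to $N$, a small overhead removes the growth of the weights. Fix $\rho\in(0,1/2]$ and $\delta\in(0,1]$, and let $\rho N\le K\le N/2$. Put $J=\lceil(1+\delta)K\rceil$ and $h=\lfloor\delta K/4\rfloor$, with $K$ large enough that $h\ge1$.

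Take $J$ masks with independent uniform $\{0,1\}$ entries, together with one fully open mask. Place them behind the filter $\gamma_n=\Gamma^{\lceil n/h\rceil}$, and use the three cube roots of unity as biases. This gives at most $3(1+\delta)K+6$ measurements. The number of filter levels is bounded in terms of $\rho$ and $\delta$.

*Theorem 5.1:* There are constants $\Gamma$ and $C$, depending only on $\rho$ and $\delta$, for which the following holds with probability at least $1-Ce^{-K/C}$. Any $\mathbf s,\mathbf s'\in\Sigma_K$ whose noise-free measurements differ by at most $\epsilon$ in each entry satisfy

$$\|\mathbf s-\mathbf s'\|_2\le C\big(\epsilon+K^{1/4}\sqrt\epsilon\big). \tag{13}$$

*Proof:* See Appendix G. ∎

In particular, the design is injective. At noise level $\epsilon=\eta\sqrt K$, any consistent sparse estimate has $\|\hat{\mathbf s}-\mathbf s\|_2/\sqrt K=\mathcal O(\eta+\sqrt\eta)$, uniformly in the dimension.

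## B. Point Detectors

Sparse sensing rows with zero bias can partly replace the bucket detector.

*Theorem 5.2:* For every integer $\ell\ge1$, there is a design of the form (1) that is injective on $\{\mathbf s\in\Sigma_K:\|\mathbf s\|_\infty\le1\}$ and has

$$M=2\Big\lfloor\frac{2K\ell}{\ell+1}\Big\rfloor+\Big\lceil\frac N\ell\Big\rceil.$$

*Proof:* See Appendix H. ∎

For $N=2K$ and $\ell=2$, this gives $M\le11K/3$. For every fixed ratio $N/K\in[2,4)$, a suitable $\ell$ gives $M\le(4-c)K+1$ with $c>0$. Linear sampling still needs $4K$ measurements on this bounded set.

# VI. CONCLUSION

Three affine intensities per nonzero entry determine both the values and the support of a sparse complex signal, and each outlier costs two more. An explicit bucket design attains these counts with polynomial-time decoding, and no continuous sensor improves on them. The saving over linear sampling comes from the quadratic term that phase shifting normally cancels. It remains open whether the exact optimum can be reached with moderate dynamic range, and whether point detectors can save a constant fraction when $N/K$ is large.

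# APPENDIX A
## PROOF OF THEOREM 3.1

*Lemma A.1:* Suppose that every $k$ columns of $\mathbf A$ are independent. There is $c\in(0,1]$ such that every nonzero complex vector $\mathbf u\in\ker\mathbf A$ has at least $k+1$ entries of modulus at least $c\|\mathbf u\|_\infty$.

Apply the lemma with $k=K$, and take $\gamma>c^{-3}$. Suppose that distinct $\mathbf s,\mathbf s'\in\Sigma_K$ give the same data. Then the vectors

$$g_n=\gamma^n(s_n-s_n'),\qquad e_n=\gamma^n(|s_n|^2-|s_n'|^2)$$

lie in $\ker\mathbf A$, and $\mathbf g\ne\mathbf 0$. Let $\mathcal I$ be the intersection of the two signal supports, and let $\Delta$ be their symmetric difference. Both vectors are supported in $\mathcal I\cup\Delta$, and

$$|\Delta|\le2(K-|\mathcal I|),\qquad|g_n|^2=\gamma^n|e_n|\quad(n\in\Delta). \tag{14}$$

At least $K+1-|\mathcal I|\ge1$ indices in $\Delta$ satisfy $|g_n|\ge c\|\mathbf g\|_\infty$. Hence $\mathbf e\ne\mathbf0$, and at least $K+1-|\mathcal I|$ indices in $\Delta$ satisfy $|e_n|\ge c\|\mathbf e\|_\infty$. By (14), two distinct indices satisfy both inequalities. For each of them,

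$$c^2\frac{\|\mathbf g\|_\infty^2}{\|\mathbf e\|_\infty}\le\gamma^n\le c^{-1}\frac{\|\mathbf g\|_\infty^2}{\|\mathbf e\|_\infty}.$$

This forces $\gamma\le c^{-3}$, a contradiction.

Conversely, if some $K$ columns are dependent, there is a nonzero $\mathbf s\in\Sigma_K$ with $\mathbf{Ax}=\mathbf0$. Then $\mathbf s$ and $-\mathbf s$ give the same data. □

*[Proof of Lemma A.1]:* The $(k+1)$th largest modulus is continuous and positive on the compact set $\{\mathbf u\in\ker\mathbf A:\|\mathbf u\|_\infty=1\}$. Take $c$ to be its minimum, or $c=1$ if the set is empty. □

# APPENDIX B
## PROOF OF THEOREM 3.2

Let $F_0$ consist of the first $\max(M-2K_v,0)$ coordinates of $F$. If $F_0(\mathbf s)=F_0(\mathbf s')$, then $F(\mathbf s)-F(\mathbf s')$ is a difference of two $K_v$-sparse vectors. So $F_0$ must be injective.

Write $a_+=\max(a,0)$, and define $\pi:\mathbb C\times\mathbb R\to\mathbb C^2$ by

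$$\pi(\zeta,\tau)=\Big((|\zeta|-\tau_+)_+\frac{\zeta}{|\zeta|},\ (\tau-|\zeta|)_+\Big),$$

where the first coordinate is zero if $\zeta=0$. This map is continuous, and its values are $1$-sparse.

It also separates opposite nonzero points. To check this, assume by symmetry that $\tau\ge0$, so that $\pi(-\zeta,-\tau)=(-\zeta,0)$. If $\zeta\ne0$, the first coordinate of $\pi(\zeta,\tau)$ is a nonnegative multiple of $\zeta$ and so differs from $-\zeta$. If $\zeta=0$, its second coordinate is $\tau>0$.

Apply $\pi$ on $K$ disjoint pairs of coordinates. This gives a continuous map $\Pi:\mathbb R^{3K}\to\Sigma_K$ with $\Pi(\mathbf u)\ne\Pi(-\mathbf u)$ for $\mathbf u\ne\mathbf0$. Hence $F_0\circ\Pi$ separates all antipodal pairs on $S^{3K-1}$.

The Borsuk–Ulam theorem [16] states that every continuous map $S^d\to\mathbb R^d$ identifies an antipodal pair. Therefore $F_0$ has at least $3K$ coordinates. □

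# APPENDIX C
## PROOF OF LEMMA 3.3

Call a polynomial *split* if it is a product of at most $L-1$ factors $t-a$ with $a\in\{0,\dots,P\}$. Such a polynomial satisfies

$$\|f\|_1\le(P+1)^{L-1}\le\kappa,\qquad\sum_{n\in[P]}|f(n)|\le P^L\le\kappa.$$

In particular, deflation multiplies the moment error by at most $\kappa$. Also, if $\nu\le\tau$ and $|u_n|\le\tau$ outside a set $\mathcal S$, then every split $f$ satisfies

$$\Big|\Lambda(f)-\sum_{n\in\mathcal S}f(n)u_n\Big|\le2\kappa\tau. \tag{15}$$

For $L$-sparse $\mathbf u$, use the split polynomials $Q_{\mathrm{supp}(\mathbf u)\setminus\{n\}}$ and $t^j$ to obtain

$$\|\mathbf u\|_\infty\le\kappa(U+\nu),\qquad U\le\kappa\|\mathbf u\|_\infty+\nu. \tag{16}$$

*Part 1).* Let $r=|\mathcal D|$. Suppose that $|\mathcal G|\le L-r$ and that some $n\in\mathcal D$ lies outside $\mathcal G$. The polynomial $f=Q_{\mathcal D\setminus\{n\}}Q_{\mathcal G}$ is split and vanishes on $\mathcal G$. By (15), $|\Lambda(f)|\le2\kappa\theta U$.

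Write $Q_{\mathcal G}(t)=Q_{\mathcal G}(n)+(t-n)R(t)$. If $\mathcal G=\{g_1,\dots,g_k\}$, telescoping gives

$$R(t)=\sum_{i=1}^k\prod_{l<i}(n-g_l)\prod_{l>i}(t-g_l).$$

Thus $\deg R<L-r$ and $\|R\|_1\le L(P+1)^{L-1}\le\kappa$. Since $f=Q_{\mathcal G}(n)Q_{\mathcal D\setminus\{n\}}+RQ_{\mathcal D}$ and $|Q_{\mathcal G}(n)|\ge1$,

$$|\Lambda(Q_{\mathcal D\setminus\{n\}})|\le2\kappa\theta U+\kappa\max_{j<L-r}|\Lambda(t^jQ_{\mathcal D})|.$$

This contradicts (7).

*Part 2).* Let $\xi_1\ge\xi_2\ge\cdots$ be the moduli of the entries of $\mathbf u$, padded with zeros. By (16), $\xi_1\ge U/\kappa^2$. Let $r\le L$ be the first index with $\xi_{r+1}\le\kappa^{-4}\xi_r$, and put $\tau=\kappa^{-4}\xi_r$. Then

$$\tau\ge\kappa^{-4L-2}U\ge\theta U>\nu.$$

The set $\mathcal S$ of the $r$ largest entries therefore lies in $\mathcal G$, so $r\le L/2$. All other entries have modulus at most $\tau$, so (15) applies. We show that the test succeeds at this $r$ if it has not stopped earlier.

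The polynomials $\lambda_n=Q_{\mathcal S\setminus\{n\}}$, $n\in\mathcal S$, form a basis of the polynomials of degree less than $r$. Write $q=Q_{\mathcal S}+\sum_{n\in\mathcal S}c_n\lambda_n$. The equations for $q$ become

$$\sum_{n\in\mathcal S}\Lambda(\lambda_m\lambda_n)c_n=-\Lambda(\lambda_mQ_{\mathcal S}),\qquad m\in\mathcal S.$$

All polynomials here are split. By (15), the off-diagonal coefficients and the right sides have modulus at most $2\kappa\tau$. The diagonal coefficients have modulus at least $(\kappa^4-2\kappa)\tau$.

The system is strictly diagonally dominant, so its solution is unique and satisfies $\|\mathbf c\|_\infty\le2\kappa/(\kappa^4-2r\kappa)$. Since $2r\le\kappa$, every $n\in[P]$ obeys

$$|q(n)-Q_{\mathcal S}(n)|\le r\kappa\|\mathbf c\|_\infty\le\frac{\kappa^3}{\kappa^4-\kappa^2}<\frac12.$$

Hence $\mathcal D=\mathcal S$. By (15), the left side of (7) is at least $(\kappa^4-2\kappa)\tau$, and its right side is at most $2\kappa^3\tau$. The test succeeds.

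Finally, any successful output has $|\mathcal G|\le L/2\le L-|\mathcal D|$, so part 1) gives $\mathcal D\subseteq\mathcal G$. □

# APPENDIX D
## PROOF OF THEOREM 3.4

Let $\mathcal G_x$ and $\mathcal G_p$ be the dominant sets of $\mathbf x'$ and $\mathbf p'$. Both lie in $\mathcal T\setminus\hat{\mathcal T}$, which has at most $L$ elements. If $n$ belongs to both, then (16) gives

$$\theta U_x<|x_n'|\le2\kappa U_x,\qquad\theta U_p<|p_n'|\le2\kappa U_p.$$

By (5), $|x_n'|^2=\gamma^n|Q_{\hat{\mathcal T}}(n)||p_n'|$, where $1\le|Q_{\hat{\mathcal T}}(n)|\le\kappa$. Consequently,

$$\gamma^{-1/2}=\theta^3<\frac{\theta^2}{2\kappa^2}<\frac{\gamma^nU_p}{U_x^2}<\frac{4\kappa^2}{\theta}<\gamma^{1/2}. \tag{17}$$

This forces $n=n^*$. Therefore

$$\mathcal G_x\cap\mathcal G_p\subseteq\{n^*\},\qquad|\mathcal G_x|+|\mathcal G_p|\le L+1. \tag{18}$$

Call an output *sound* if it is contained in the corresponding dominant set. There are three cases.

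*Case 1: Both tests fail.* By Lemma 3.3, both dominant sets have more than $L/2$ elements. They intersect, so $n^*\in\mathcal T\setminus\hat{\mathcal T}$. Both outputs equal $[N]$, and the rule selects $n^*$.

*Case 2: Some test succeeds, and an output of minimum size is unsound.* By symmetry, let this output be $\mathcal D_x$, of size $r\le L/2$. Part 1) of the lemma gives $|\mathcal G_x|\ge L-r+1$, so (18) gives $|\mathcal G_p|\le r$. Part 2) now shows that $\mathcal D_p\subseteq\mathcal G_p$. Hence

$$r\le|\mathcal D_p|\le|\mathcal G_p|\le r.$$

Thus $\mathcal D_p=\mathcal G_p$, the two outputs have equal size, and $|\mathcal G_x|+|\mathcal G_p|=L+1$. The dominant sets therefore meet in $n^*$. In particular $n^*\in\mathcal D_p$, and the rule correctly selects $n^*$.

*Case 3: Every output of minimum size is sound.* The rule always selects from an output of minimum size, so its choice is correct. □

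# APPENDIX E
## PROOFS OF THEOREM 4.1 AND COROLLARY 4.2

*Outlier removal.* The moments (11) have error at most $2^MM^M\epsilon\le\kappa^2\epsilon$. After deflation, the error is at most $\epsilon/\theta$.

Suppose that $\hat{\mathcal V}$ consists of $k$ true outlier positions. There are $L=2K_v-k$ deflated moments, and the deflated vector has at most $K_v-k\le L/2$ nonzero entries. While $U>\epsilon\theta^{-2}$, part 2) of Lemma 3.3 shows that the next index is a new true outlier position.

When the loop ends, either all outliers have been found or $U\le\epsilon\theta^{-2}$. In both cases, using (16) in the second, $|o_m|\le2\kappa\epsilon\theta^{-2}$ for $m\notin\hat{\mathcal V}$. The retained values of $Y$ thus have error at most $3\kappa\epsilon\theta^{-2}$.

Interpolation uses at most $M$ Lagrange polynomials, each with coefficient norm at most $\kappa$. The coefficients of $Y$ therefore have total error at most $\kappa^4\epsilon\theta^{-2}$. So all moments in Algorithm 1, deflated or not, have error at most $\nu=\epsilon\theta^{-3}$.

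*Support identification.* Algorithm 1 selects an index only when $\theta\min(U_x,U_p)>\nu$. By Theorem 3.4, it maintains $\hat{\mathcal T}\subseteq\mathcal T$.

If it reaches $|\hat{\mathcal T}|=K$, no nonzero entry remains. Otherwise (16) shows that either $|x_n|\le\epsilon\theta^{-5}$ for all $n\notin\hat{\mathcal T}$, or $p_n\le\epsilon\theta^{-5}$ for all such $n$. By (5), in every case,

$$|x_n|\le\tau\triangleq\theta^{-5}\big(\epsilon+\sqrt{\gamma^N\epsilon}\big),\qquad n\notin\hat{\mathcal T}.$$

*Signal recovery.* For $n\notin\hat{\mathcal T}$, the error is at most $\tau/\gamma$. For $n\in\hat{\mathcal T}$, apply (15) with $\mathcal S=\hat{\mathcal T}$ to the numerator of (8). This gives $|\hat s_n-s_n|\le2\kappa\tau/\gamma$. Since $\gamma=\theta^{-6}$ and $2\kappa\theta\le1$, (12) follows.

*Complexity.* A Prony test costs $\mathcal O(L^4+PL^2)$ operations. There are at most $K_v$ tests with $P=M$, and at most $2K$ with $P=N$ and $L\le K$. The other steps fit within the resulting bound.

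The design parameters have $\mathcal O(NM^2\log(N+M))$ bits. Each iteration starts again from the undeflated moments and uses integer polynomials and linear systems of size at most $M$. Moduli can be compared through their squares. Hence all bit lengths stay polynomial. □

*[Proof of Corollary 4.2]:* For the lower bound, take $\zeta\in\mathbb R^B$ in Appendix B and multiply the second coordinate of $\pi$ by a fixed unit vector.

For the upper bound, put $M=(B+1)K+2K_v$ in (6), and use $b_m=\frac12(m^K,\dots,m^{BK})$ in (9). The coefficients of $Y$ are then $K$ moments of $\mathbf p$ and $K$ moments of each real coordinate of $\mathbf x$. In each iteration, define $U_x$, $\mathcal D_x$ and $\mathcal G_x$ from the coordinate with the largest deflated moment. The upper bounds on $|x_n'|$ gain a factor $\sqrt B$. Since $B\le\kappa$, the outer bounds in (17) and the choice of $\tau$ remain valid. Apply (8) coordinatewise. □

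# APPENDIX F
## PROOF OF THEOREM 4.3

Define $F_0$ as in Appendix B, and restrict it to the first $2K$ complex coordinates. It maps $\mathbb R^{4K}$ to a space of smaller dimension. Its derivative at zero thus has a nonzero kernel vector $\mathbf s-\mathbf s'$, where $\mathbf s$ and $\mathbf s'$ are supported on the first and second groups of $K$ coordinates.

If $F$ is linear, then $F_0(\mathbf s)=F_0(\mathbf s')$. This proves part 1).

In part 2), Taylor's theorem gives $\|F_0(t\mathbf s)-F_0(t\mathbf s')\|_\infty\le Ct^2$ for small $t$. At $t=\sqrt{\epsilon/C}$, one observation is consistent with both signals. Any decoder errs by at least $t\|\mathbf s-\mathbf s'\|_\infty/2$ on one of them.

For part 3), let $\boldsymbol\Phi$ and $\mathbf b$ be the sensing matrix and bias vector of $F_0$. The derivative at $\mathbf u$ is

$$\mathbf g\mapsto2\,\mathrm{Re}\big((\boldsymbol\Phi\mathbf u+\mathbf b)^*\odot\boldsymbol\Phi\mathbf g\big),$$

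where conjugation and multiplication are entrywise. Near $\mathbf u=\mathbf0$, its rank depends only on the phases of $\boldsymbol\Phi\mathbf u+\mathbf b$. Let $k<4K$ be the largest rank over all phases.

Each minor is a trigonometric polynomial in the bias phases, so the rank at zero is almost surely $k$. The rank is then constant near zero. By the constant rank theorem, $F_0$ factors locally through a submersion $\psi:\mathbb R^{4K}\to\mathbb R^k$.

On pairs supported on the two coordinate groups, $(\mathbf s,\mathbf s')\mapsto\psi(\mathbf s)-\psi(\mathbf s')$ is also a submersion at zero. Its zero set has dimension $4K-k>0$. A nonzero point of this set gives distinct sparse signals with the same value of $F_0$. □

# APPENDIX G
## PROOF OF THEOREM 5.1

All constants depend only on $\rho$ and $\delta$. Let $\mathbf A$ contain the random masks, and put $\mathbf R=2\mathbf A-\mathbf1\mathbf1^T$. This matrix has independent uniform signs. The following standard type of estimate is proved at the end of the appendix by the net argument of [17].

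*Lemma G.1:* There are $\alpha>0$ and $\beta\ge1$ such that, with probability at least $1-Ce^{-K/C}$, we have $\|\mathbf R\|\le\beta\sqrt J$ and $\|\mathbf{Ru}\|_2\ge\alpha\sqrt J\|\mathbf u\|_2$ for all $(K+2h)$-sparse $\mathbf u$.

Assume this event. Suppose that

$$\|\mathbf{Ru}\|_\infty\le3\epsilon,\qquad\|\mathbf u\|_2>6\epsilon/\alpha. \tag{19}$$

Let $\mathbf u''$ be $\mathbf u$ with its $K+2h$ largest entries removed. Then

$$\alpha(\|\mathbf u\|_2-\|\mathbf u''\|_2)\le\tfrac\alpha2\|\mathbf u\|_2+\beta\|\mathbf u''\|_2,$$

so $\|\mathbf u''\|_2\ge\alpha\|\mathbf u\|_2/(2\alpha+2\beta)$. Each removed entry has modulus at least $\|\mathbf u''\|_2/\sqrt N$. Apart from the $h$ largest, each has modulus at most $\|\mathbf u\|_2/\sqrt h$. Thus, for a constant $c\in(0,1]$, at least $K+h$ entries satisfy

$$c\|\mathbf u\|_2\le\sqrt K\,|u_n|\le c^{-1}\|\mathbf u\|_2. \tag{20}$$

Take $\Gamma=2c^{-6}$. Define $\mathbf g,\mathbf e,\mathcal I,\Delta$ as in Appendix A, with $\gamma_n$ in place of $\gamma^n$. For each mask, average its three measurement differences, first with equal weights and then with the biases as weights. This bounds its inner products with $\mathbf e$ and $\mathbf g$ by $\epsilon$. Including the open mask, we get $\|\mathbf{Rg}\|_\infty,\|\mathbf{Re}\|_\infty\le3\epsilon$.

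If $\|\mathbf g\|_2\le6\epsilon/\alpha$, then (13) holds. Otherwise, at least $K+h-|\mathcal I|\ge h$ indices in $\Delta$ satisfy (20) for $\mathbf g$. By (14),

$$\|\mathbf e\|_2\ge\frac{c^2\sqrt h}{\gamma_NK}\|\mathbf g\|_2^2.$$

Since $\gamma_N$ is bounded, this gives (13) if $\|\mathbf e\|_2\le6\epsilon/\alpha$.

In the remaining case, both vectors satisfy (19). By (14), at least $2h$ indices in $\Delta$ satisfy (20) for both. Their gains $\gamma_n=|g_n|^2/|e_n|$ are within a factor $c^{-6}$ of one another. But each filter level contains at most $h$ indices, so two of these gains differ by a factor of at least $\Gamma$. This is a contradiction. □

*[Proof of Lemma G.1]:* The operator norm bound follows from [18, Theorem 4.4.5] and $N\le J/\rho$. For the lower bound, it suffices to treat real unit vectors.

Fix a small $\tau\in(0,1/2)$, to be chosen below. Write $\mathbf u=\mathbf u'+\mathbf u''$, where now $\mathbf u'$ contains the entries of modulus greater than $\tau$. Call $\mathbf u$ *flat* if $\|\mathbf u''\|_2\ge1/(8\beta)$.

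By Hoeffding's inequality, all inner products of distinct columns have modulus at most $\tau^2J/2$, except with probability $N^2e^{-\tau^4J/8}$. Since $\mathbf u'$ has at most $\tau^{-2}$ nonzero entries, Gershgorin's theorem gives $\|\mathbf{Ru}'\|_2^2\ge J\|\mathbf u'\|_2^2/2$. Every non-flat $\mathbf u$ therefore satisfies

$$\|\mathbf{Ru}\|_2\ge\Big(\frac7{8\sqrt2}-\frac18\Big)\sqrt J\ge\frac{\sqrt J}4.$$

Now fix a flat $\mathbf u$, and let $X$ be one entry of $\mathbf{Ru}$. Condition on the signs multiplying $\mathbf u'$, and apply the Berry–Esseen inequality to the rest. Its error is at most an absolute constant times $\tau/\|\mathbf u''\|_2\le8\beta\tau$. Hence $\Pr(|X|\le t)\le C_1t$ for $t\ge\tau$, and so $E\,e^{-X^2/\tau^2}\le C_2\tau$. Independence of the rows and Markov's inequality give

$$\Pr\big(\|\mathbf{Ru}\|_2\le\tau\sqrt J\big)\le(eC_2\tau)^J.$$

The flat $(K+2h)$-sparse unit vectors contain a $\tau/(2\beta)$-net of size at most $2^N(C_3/\tau)^{K+2h}$. The constants $C_1,C_2,C_3$ do not depend on $\tau$, and $J-K-2h\ge\delta K/2$. For a sufficiently small constant $\tau$, the union bound over the net is therefore at most $e^{-K}$. Approximation by net points gives $\|\mathbf{Ru}\|_2\ge\tau\sqrt J/2$ for all flat sparse $\mathbf u$. Take $\alpha=\tau/2$. □

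# APPENDIX H
## PROOF OF THEOREM 5.2

Let $\mathbf A$ be a Vandermonde matrix with distinct nodes and $J=\lfloor2K\ell/(\ell+1)\rfloor$ rows. Use each row $\mathbf a$ twice, with biases $b$ and $ib$, where $b=2\|\mathbf a\|_1$. The two resulting circles meet in at most two points, which are mirror images in the line through $-b$ and $-ib$. This line misses the disk of radius $\|\mathbf a\|_1$ about zero, and that disk contains $\mathbf{as}$. So these $2J$ measurements determine $\mathbf{As}$.

Take $c$ from Lemma A.1 with $k=J$, and fix $\gamma>2\ell/c$. Partition $[N]$ into $\lceil N/\ell\rceil$ blocks of size at most $\ell$. For each block $\mathcal B$, also measure $|\sum_{n\in\mathcal B}\gamma^ns_n|^2$.

Suppose that $\mathbf s\ne\mathbf s'$ give the same data. Let $\mathcal U$ and $\mathcal I$ be the union and intersection of their supports. Put $H=\|\mathbf s-\mathbf s'\|_\infty$ and $\mathcal G=\{n:|s_n-s_n'|\ge cH\}$. Lemma A.1 gives $|\mathcal G|\ge J+1>2K\ell/(\ell+1)$. Consequently,

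$$|\mathcal G|/\ell>2K-|\mathcal G|\ge|\mathcal I|+|\mathcal U\setminus\mathcal G|.$$

Since $\mathcal G$ meets at least $|\mathcal G|/\ell$ blocks, some block meets $\mathcal G$ and avoids both $\mathcal I$ and $\mathcal U\setminus\mathcal G$. On this block, the two signals have disjoint supports, and every nonzero entry has modulus in $[cH,H]$.

Let $n_0$ be the largest occupied index in the block, and assume by symmetry that it belongs to the support of $\mathbf s$. Then

$$\Big|\sum_{n\in\mathcal B}\gamma^ns_n\Big|\ge\gamma^{n_0}H\Big(c-\frac\ell\gamma\Big)>\gamma^{n_0}H\frac\ell\gamma\ge\Big|\sum_{n\in\mathcal B}\gamma^ns_n'\Big|.$$

The two block measurements differ, a contradiction. □
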